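# Sequential change-point detection: scan statistics match any strategy up to an additive delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online detection of a change in the mean of σ-sub-Gaussian observations. Both means and the change time τ are unknown, and the probability of ever raising a false alarm must not exceed δ. Maillard (2019) gave a non-asymptotic delay bound for the generalized likelihood ratio (GLR) test in this setting, and later work established optimality in rate or to first order.

We prove optimality up to an additive term. Given any strategy that controls false alarms for Gaussian noise, we construct one GLR test that controls them at the same level for all sub-Gaussian noise. Its delay for a gap Δ is larger by at most $C(1+\sigma^2/\Delta^2)$, where $C$ depends only on the allowed probability of a miss. This holds simultaneously for all τ and Δ at which the delay lies between an iterated-logarithmic floor and 2τ.

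We also give an explicit tuning whose delay bound is never larger than Maillard's, and an integral test that decides which delays are attainable as τ grows.

## 1. Change-point setups

A sequential detector reads observations one at a time and should stop soon after their distribution changes. When the distributions before and after the change are known, the CUSUM rule of Page (1954) is asymptotically optimal for the criterion of Lorden (1971), and even exactly optimal (Moustakides, 1986). For unknown parameters, the classical theory is asymptotic (Pollak and Siegmund, 1991; Siegmund and Venkatraman, 1995; Lai, 1998; Lai and Xing, 2010). We work in finite time, with the model

$$Y_j=\mu\pm\Delta\,\mathbb I\{j>\tau\}+\sigma\xi_j,\qquad j\ge1 .$$

The scale σ is known. The mean μ, the gap Δ > 0, its sign and the time τ ≥ 1 are unknown.

**GLR.** A *window* is an interval $I=(s,t]$ with integer endpoints $1\le s<t$. Its length, effective sample size and length in inverted time are

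$$d_I=t-s,\qquad n_I=\frac{s(t-s)}{t},\qquad v(I)=\frac1s-\frac1t .$$

Let $\mu_{a:b}$ be the average of $Y_a,\dots,Y_b$. The scan statistic of $I$ is

$$Z_I=\frac{\sqrt{n_I}}{\sigma}(\mu_{s+1:t}-\mu_{1:s})=\frac{\mu_{1:t}-\mu_{1:s}}{\sigma\sqrt{v(I)}} . \tag{1}$$

A deterministic threshold function $h$, with values in $(0,\infty]$, defines the test

$$\text{(GLR)}\qquad T_h=\inf\{t:\ \exists s<t,\ |Z_{(s,t]}|\ge h(s,t)\}.$$

**Delay and false alarms.** A *strategy* is any stopping time $T$, possibly using an independent random seed. We keep the false alarm requirement of Maillard (2019).

**Definition 1 (Uniformly-good strategies).** *A strategy is δ-uniformly-good on a class of noises if $\mathbb P(T<\infty)\le\delta$ in the absence of a change, for every μ and every noise in the class.*

**Definition 2 (Delay).** *Fix a miss probability β. The delay $D_T(\tau,\Delta)$ is the least integer $d\ge1$ such that*

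$$\mathbb P(T>\tau+d)\le\beta\,\mathbb P(T>\tau)$$

*for i.i.d. standard Gaussian noise, every μ and both signs. It is infinite if no such $d$ exists.*

Any guarantee $\mathbb P(\tau<T\le\tau+d)\ge1-\beta$ over a class containing Gaussian noise implies $D_T\le d$. Lower bounds on $D_T$ therefore apply to all such guarantees. We write $\bar\Phi$ for the standard normal tail and $z_\beta=\bar\Phi^{-1}(\beta)$.

**Known guarantees.** Theorem 6 of Maillard (2019), with starting time 1, concerns the threshold

$$h_M(t)^2=2\Big(1+\frac1t\Big)\ln\frac{2(t-1)\sqrt{t+1}}{\delta}.$$

It states that this test is δ-uniformly-good for sub-Gaussian noise. It also states that, for $\varepsilon\in[0,1]$, the change is detected by time $t$ with probability at least $1-\beta$ when

$$\frac{\Delta}{\sigma}\sqrt{n_{(\tau,t]}}>(1+\varepsilon)h_M(t),\qquad \beta=2(t-1)e^{-\varepsilon^2h_M(t)^2/2}\quad(\text{or }\beta=\delta\text{ if }\varepsilon=1). \tag{2}$$

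Yu et al. (2020), Moen (2025) and Huang and Veeravalli (2025) prove logarithmic delay bounds, with lower bounds that match up to constant or logarithmic factors. Besson et al. (2022) analyze a Bernoulli version of the test. Liu et al. (2026) give a logarithmic lower bound at some change time in every dyadic block.

The most precise results we know of in this setting are those of Saha and Ramdas (2026), who obtain first-order optimality as δ → 0 for broad classes of distributions. With their canonical weights, their sub-Gaussian bound (Theorem 3.3) is

$$(1+o_{\mathbb P}(1))\,\frac{2\sigma^2}{\Delta^2}\Big(\ln\frac1\delta+\frac32\ln\tau\Big).$$

All these results leave an unbounded additive gap between upper and lower bounds.

## 2. Outline and contributions

We call sub-σ the class of noises satisfying the following condition.

**Assumption 1 (Sub-Gaussian noise).** *The $\xi_j$ are independent, and $\ln\mathbb E e^{\lambda\xi_j}\le\lambda^2/2$ for all $j$ and all $\lambda\in\mathbb R$.*

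Section 3 gives concentration inequalities for sub-Gaussian scan statistics that retain the polynomial prefactor of the Gaussian case. Section 4 derives an explicit tuning whose delay bound improves on (2) (Theorem 6).

Section 5 contains the main result, Theorem 9. It shows that a GLR test can reproduce the delay of an arbitrary strategy, pointwise in $(\tau,\Delta)$, with an additive loss and no increase in δ. No invariance or regularity is required of that strategy. We then deduce sharp lower bounds (Corollaries 12 and 13). All proofs are in the appendices.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and

$$p(h)=e^{-h^2/2}/h .$$

## 3. Concentration of scan statistics at a given scale

In this section there is no change and Assumption 1 holds. For Gaussian noise, (1) is a normalized increment of a Brownian motion observed at the times $1/t$. General noise has no such representation, but it satisfies a line-crossing bound with the Brownian exponent.

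**Lemma 3 (Line crossing in inverted time).** *For $a,b>0$ with $2ab\ge4$ and any integer $s_0\ge1$,*

$$\mathbb P\Big(\exists s\in[s_0,2s_0],\ t>s:\ \frac{\mu_{1:t}-\mu_{1:s}}{\sigma}\ge a+b\Big(\frac1s-\frac1t\Big)\Big)\le e^{1-2ab}\Big(\frac{5b^2}{3s_0}+2b\sqrt{\frac{2\pi}{s_0}}\Big).$$

We partition the windows into the cells

$$\mathcal C_{ik}=\Big\{(s,t]:\ 2^i\le s<2^{i+1},\quad 2^k<\frac{t}{t-s}\le2^{k+1}\Big\},\qquad0\le k\le i,$$

and write $k_I$ for the second index of the cell containing $I$.

**Theorem 4 (Concentration on a cell).** *For every $h\ge3$,*

$$\mathbb P(\exists I\in\mathcal C_{ik}:\ |Z_I|\ge h)\le21\cdot2^kh^3e^{-h^2/2}.$$

To imitate an arbitrary strategy we also need a local bound. Let $\mathcal W$ be the set of windows with $t\le3s$. Write $\|I-J\|=\max(|s_I-s_J|,|t_I-t_J|)$ and

$$B(I,h)=\{J\in\mathcal W:\ \|I-J\|\le d_I/h^2\}.$$

**Lemma 5 (Local concentration).** *For $I\in\mathcal W$ and $H\ge h\ge3$,*

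$$\mathbb P(\exists J\in B(I,h):\ |Z_J|\ge H)\le C\,p(h)\exp\Big(\frac{3h^2}{d_I}-\frac23h(H-h)\Big).$$

## 4. Non-asymptotic detection delay of multiscale GLR

Choose positive weights with $\sum_{k\le i}w_{ik}\le1$, where the sum is over all cells. An example is $w_{ik}=1/((i+1)^2(i+2))$. Set

$$\ell_{ik}=\ln\frac{2^k}{\delta w_{ik}},\qquad h_{ik}^2=2\ell_{ik}+3\ln(\ell_{ik}+10)+12. \tag{3}$$

For $(s,t]\in\mathcal C_{ik}$, define

$$h^w(s,t)^2=\min\big\{h_{ik}^2,\ h_M(t)^2+2\ln(2(t-1))\big\}.$$

**Theorem 6 (Detection delay).** *Let $\delta\in(0,1)$ and $T=T_{h^w}$.*

*(i) $T$ is δ-uniformly-good on sub-σ.*

*(ii) Let $\beta\in(0,1)$, $d\ge1$ and $H=h^w(\tau,\tau+d)+\sqrt{2\ln(1/\beta)}$. Under Assumption 1, $\mathbb P(T>\tau+d)\le\beta$ whenever*

$$\text{(Delay)}\quad d\ge\frac{\sigma^2H^2}{(\Delta^2-\sigma^2H^2/\tau)_+},\qquad\text{equivalently}\qquad\text{(Gap)}\quad\Delta\ge\sigma H\sqrt{\frac1\tau+\frac1d}. \tag{4}$$

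*If $\beta\le1/2$ and (4) holds with $z_\beta$ in place of $\sqrt{2\ln(1/\beta)}$, then $D_T(\tau,\Delta)\le d$.*

*(iii) Whenever (2) holds with $\beta<1$, condition (4) holds with the same β and $d=t-\tau$.*

**Remark 7 (Scaling).** With the example weights,

$$h^w(\tau,\tau+d)^2\le2\ln\frac{\tau+d}{d\,\delta}+O\big(\ln\ln(16\tau/\delta)\big).$$

For fixed δ, β and Δ, the delay bound is asymptotic to $2\sigma^2\Delta^{-2}\ln\tau$. The best choice of ε in (2) gives the constant $(\sqrt3+\sqrt2)^2\approx9.9$ instead of 2. Taking $d=\tau$ shows that gaps of order $\sigma\sqrt{\ln\ln\tau/\tau}$ are detected, whereas (2) needs order $\sigma\sqrt{\ln\tau/\tau}$.

For $\tau=10^4$, $\Delta=\sigma/4$ and $\delta=\beta=0.01$, (4) gives about 1940 observations and (2) about 2790. This compares the two guarantees. Our threshold itself can exceed $h_M$ at moderate times.

**Remark 8 (Other work).** Scale-dependent thresholds go back to Dümbgen and Spokoiny (2001); see Verzelen et al. (2023) for offline change points. The factor $h^3e^{-h^2/2}$ appears for Brownian increments in the integral test of Chung, Erdős and Sirao (1959), and in Gaussian scan asymptotics (Siegmund and Venkatraman, 1995; Sharpnack and Arias-Castro, 2016). Covering a curved boundary by lines is the stitching method; see Howard et al. (2021). Lemma 5 uses tilting and the Berry–Esseen inequality, following the idea of Talagrand (1995) for bounded variables.

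We do not use Theorems 4 and 5 of Maillard (2019). Their proofs apply a fixed-time expectation bound at a stopping time, and Yu et al. (2020) have also questioned those arguments.

## 5. Optimality of GLR among all strategies

A strategy could gain on the GLR test by averaging likelihood ratios, by randomizing, or by favouring certain change times and gaps. Chan and Walther (2013) compare scans with averages in the offline problem. The next theorem bounds the gain from all such devices.

**Theorem 9 (GLR matches any strategy).** *For every $\beta\in(0,1/2)$ there is a constant $C_\beta$ with the following property. Let $\delta\in(0,1/2]$, let $T$ be any strategy that is δ-uniformly-good for Gaussian noise, and put*

$$D^\star(\tau,\Delta)=\max\Big\{D_T(\tau,\Delta),\ C_\beta\frac{\sigma^2}{\Delta^2}\ln\ln\Big(16+\frac{\tau\Delta^2}{\sigma^2}\Big)\Big\}+C_\beta\Big(1+\frac{\sigma^2}{\Delta^2}\Big).$$

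*There is a single threshold function $h^\star$ such that:*

*(i) $T_{h^\star}$ is δ-uniformly-good on the whole class sub-σ.*

*(ii) $D_{T_{h^\star}}(\tau,\Delta)\le D^\star(\tau,\Delta)$ for all τ and Δ with $D^\star(\tau,\Delta)\le2\tau$.*

*(iii) For the same τ and Δ, $\mathbb P\big(T_{h^\star}>\tau+D^\star(\tau,\Delta)\big)\le\beta$ for every noise in sub-σ.*

The second term in the maximum is a floor of smaller order than the usual delay $\sigma^2\Delta^{-2}\ln(\tau\Delta^2/\sigma^2)$. The Neyman–Pearson lemma gives $D_T\ge\sigma^2z_\delta^2/\Delta^2$. Hence the floor is inactive for every strategy once $z_\delta^2\ge C_\beta\ln\ln(16+\tau\Delta^2/\sigma^2)$.

The proof converts the delays of $T$ into thresholds.

**Definition 10 (Height).** *A strategy $T$ has height $h>0$ on $I=(s,t]$ if $D_T(s,\Delta)\le d_I$ for the gap $\Delta=\sigma(h+z_\beta)/\sqrt{n_I}$.*

A GLR test with threshold $h$ on $I$ has height $h$ there. The next result says that every strategy pays for its heights, in false alarm probability, as if they were thresholds. Put $f_I=3\sqrt{\ln(k_I+3)}$, so that $f_I>3$.

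**Proposition 11 (False alarm budget).** *Let $\delta,\beta\le1/2$ and let $T$ be δ-uniformly-good for Gaussian noise. Suppose that $T$ has height $h_I\ge f_I$ on each window $I$ of a finite set $\mathcal F\subset\mathcal W$. Then there is a subset $\mathcal N\subset\mathcal F$ such that:*

*(a) every $J\in\mathcal F$ lies in $B(I,h_I)$ for some $I\in\mathcal N$ with $h_I\le h_J$;*

*(b) $\sum_{I\in\mathcal N}p(h_I)\le C\delta$.*

*Consequently,*

$$\sum_{J\in\mathcal F}\min\{1,h_J^2/d_J\}^2\,p(h_J)\le C\delta. \tag{5}$$

The first corollary shows that no strategy improves on Theorem 4 by more than a constant factor. Its condition on $h_{ik}$ restricts attention to bounded values of $\Delta/\sigma$.

**Corollary 12 (Cost of prescribed heights).** *Let $\beta\le1/2$ and $A\ge1$. On any collection of cells, prescribe numbers $h_{ik}\ge3$ with $h_{ik}^2\le A2^{i-k}$, and put*

$$K=\sum2^kh_{ik}^3e^{-h_{ik}^2/2}.$$

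*Let $\delta^\star$ be the infimum of the false alarm levels of strategies that have these heights throughout these cells. Then*

$$c\min\{1,K/A^2\}\le\delta^\star\le21K,$$

*whether false alarms are measured for Gaussian noise or on sub-σ.*

For the heights (3) with arbitrary weights $w_{ik}\le1$, each term of $K$ is of order $\delta w_{ik}$. So when δ is below an absolute constant, any strategy attaining those heights on such cells requires $\sum w_{ik}\le CA^2$. The summability condition in Theorem 6 is therefore necessary up to a constant.

**Corollary 13 (Integral test for the delay).** *Fix $\delta,\beta\in(0,1/2]$ and $0<\Delta_1<\Delta_2$. Let $a_\tau>0$ be nondecreasing, with $\ln\tau\le a_\tau^2\le\sqrt\tau$ for large τ. There is a δ-uniformly-good strategy satisfying*

$$D_T(\tau,\Delta)\le\frac{\sigma^2}{\Delta^2}(a_\tau+z_\beta)^2+O(1)\qquad\text{as }\tau\to\infty,\text{ uniformly in }\Delta\in[\Delta_1,\Delta_2],$$

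*if and only if $\sum_\tau a_\tau e^{-a_\tau^2/2}<\infty$. This holds both for Gaussian noise and for sub-σ.*

For example,

$$a_\tau^2=2\ln\tau+3\ln\ln\tau+\gamma\ln\ln\ln\tau$$

is attainable exactly when γ > 2.

## 6. Discussion and extensions

**Uniform optimality.** Maillard (2019) also defines uniformly-optimal strategies, whose delay is minimal among uniformly-good ones. No strategy is minimal for all $(\tau,\Delta)$ at once.

Indeed, for a given pair, a test that inspects one window with threshold $\sqrt{2\ln(2/\delta)}$ has a delay that stays bounded as τ grows, uniformly for $\Delta\in[\Delta_1,\Delta_2]$. Corollary 13 with $a_\tau^2=\ln\tau$ shows that no single strategy has delay $o(\ln\tau)$ there. For the same reason, the threshold in Theorem 9 must depend on $T$.

**Limitations.** Theorem 9 does not cover delays below its floor or above 2τ, and we do not know whether the floor can be removed. The constant $C_\beta$ given by the proof is large. The benchmark is the delay under Gaussian noise, so a strategy that adapts to a particular lighter-tailed noise may be faster on that noise. We consider a single change.

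**Beyond independent noise.** Lemma 3, Theorem 4 and the sub-Gaussian statements of Theorem 6 hold with the same proofs for conditionally sub-Gaussian martingale differences. Our proof of Theorem 9 uses independence.

## Conclusion

For a change between unknown means, the design of a detector reduces to the choice of a threshold function for the GLR scan. Over the range of Theorem 9, this reduction costs $O(1+\sigma^2/\Delta^2)$ observations, whatever the change time and false alarm level. It also extends false alarm control from Gaussian to sub-Gaussian noise. Theorem 6 provides explicit thresholds, and Corollaries 12 and 13 describe how far thresholds can be lowered.

## Appendix A. Concentration bounds for scan statistics

In all proofs we take σ = 1 and write $S_t=\xi_1+\dots+\xi_t$. In this appendix there is no change, and we may take μ = 0.

We use two standard tools. The first is Ville's inequality for the supermartingales $e^{\lambda S_t-\lambda^2t/2}$. The second is the Berry–Esseen inequality (Petrov, 1995, Chapter 5): if independent variables $X_j$ have total variance $V>0$, the distribution function of their sum is uniformly within $CV^{-3/2}\sum_j\mathbb E|X_j-\mathbb EX_j|^3$ of the normal one with the same mean and variance.

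**Proof of Lemma 3.** Put $X_t=(S_t+b)/t$. The event $\mathcal E$ of the lemma says that $X_t-X_s\ge a$ for some $s\in[s_0,2s_0]$ and $t>s$. Let $\alpha=a-1/(2b)$, so that $2\alpha b\ge3$, and define

$$\mathcal E_x=\{\exists s\in[s_0,2s_0],\ t>s:\ X_s\le x,\ X_t\ge x+\alpha\}.$$

On $\mathcal E$, the event $\mathcal E_x$ holds for all $x$ in an interval of length $1/(2b)$. Hence $\mathbb P(\mathcal E)\le2b\int\mathbb P(\mathcal E_x)\,dx$.

Let ν be the first $s\ge s_0$ with $X_s\le x$. On $\mathcal E_x$ we have $\nu\le2s_0$, $S_\nu\le x\nu-b$, and

$$S_t-S_\nu\ge\alpha\nu+(x+\alpha)(t-\nu)\quad\text{for some }t>\nu.$$

By Ville's inequality, this crossing has conditional probability at most $e^{-2\alpha(x+\alpha)\nu}$. The bound is trivially true if $x+\alpha\le0$. Moreover, for $\lambda\ge0$, optional stopping of $e^{-\lambda S_t-\lambda^2t/2}$ gives

$$\mathbb E\big[e^{\lambda b-(\lambda x+\lambda^2/2)\nu}\,\mathbb I\{\nu\le2s_0\}\big]\le1.$$

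Combine these two facts, writing $\lambda=2\alpha+\theta$ and $u=x+2\alpha$. For every $\theta\ge-2\alpha$,

$$\mathbb P(\mathcal E_x)\le e^{-2\alpha b}\max_{s_0\le s\le2s_0}\exp\Big(s\Big[\theta\Big(u-\frac bs\Big)+\frac{\theta^2}2\Big]\Big).$$

We choose θ according to the position of $u$.

- If $u\in[b/(2s_0),b/s_0]$, take θ = 0.
- If $u=b/(2s_0)-y$ with $y>0$, take $\theta=y$. The maximum is at most $e^{-s_0y^2/2}$.
- If $u=b/s_0+y$ with $0<y\le2\alpha$, take $\theta=-y$. The same bound holds.
- If $u=b/s_0+y$ with $y>2\alpha$, take $\theta=-2\alpha$. The maximum is at most $e^{-2s_0\alpha(y-\alpha)}$.

Integrating over $x$ gives

$$\mathbb P(\mathcal E)\le2b\,e^{1-2ab}\Big(\frac b{2s_0}+\sqrt{\frac{2\pi}{s_0}}+\frac1{2s_0\alpha}\Big).$$

Since $1/\alpha\le2b/3$, the lemma follows. □

**Proof of Theorem 4.** On $\mathcal C_{ik}$ we have $v(I)\in[v_0,4v_0]$, where $v_0=2^{-i-k-2}$. Split this range geometrically into $\lceil h\ln(4)/4\rceil\le0.68h$ intervals $[v_1,v_2]$, each with $\ln(v_2/v_1)\le4/h$.

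On such an interval, $h\sqrt v$ lies above its chord $a+bv$, where $b=h/(\sqrt{v_1}+\sqrt{v_2})$ and $a=b\sqrt{v_1v_2}$. These coefficients satisfy

$$2ab=\frac{h^2}2\Big(1-\tanh^2\frac{\ln(v_2/v_1)}4\Big)\ge\frac{h^2-1}2\ge4,\qquad\frac{b^2}{2^i}\le2^kh^2.$$

Apply Lemma 3 with $s_0=2^i$ to each interval and each sign. Using $h\ge3$, the total is at most

$$2\cdot0.68h\cdot e^{3/2-h^2/2}\Big(\frac53+\frac{2\sqrt{2\pi}}3\Big)2^kh^2\le21\cdot2^kh^3e^{-h^2/2}.\qquad\square$$

**Lemma 14 (Chernoff bound with a prefactor).** *Under Assumption 1, for $N\ge1$, $\lambda>0$ and $x\in\mathbb R$,*

$$\mathbb P(\lambda S_N\ge x)\le\frac{Ce^{3\lambda^2}}{\lambda\sqrt N}\,e^{\lambda^2N/2-x}.$$

**Proof.** Let $\Lambda_j$ be the log-moment generating function of $\xi_j$. Assumption 1 implies $\mathbb E\xi_j=0$ and $\Lambda_j\ge0$.

If $\Lambda_j(\lambda)\le\lambda^2/4$ for at least half of the indices, the Chernoff bound gains the factor $e^{-\lambda^2N/8}\le C/(\lambda\sqrt N)$, and we are done.

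Otherwise, let $\tilde{\mathbb P}$ tilt each $\xi_j$ by $e^{\lambda\xi_j-\Lambda_j(\lambda)}$, and let $L_j$ be the reciprocal of this factor. If $\Lambda_j(\lambda)>\lambda^2/4$, convexity gives $\tilde{\mathbb E}\xi_j=\Lambda_j'(\lambda)\ge\lambda/4$. Also,

$$\tilde{\mathbb E}\xi_j=-\widetilde{\operatorname{Cov}}(\xi_j,L_j),\qquad\widetilde{\operatorname{Var}}\,L_j=e^{\Lambda_j(\lambda)+\Lambda_j(-\lambda)}-1\le\lambda^2e^{\lambda^2}.$$

By Cauchy–Schwarz, $\widetilde{\operatorname{Var}}\,\xi_j\ge e^{-\lambda^2}/16$ for these indices. Thus $\widetilde{\operatorname{Var}}\,S_N\ge Ne^{-\lambda^2}/32$. For every $j$,

$$\tilde{\mathbb E}|\xi_j-\tilde{\mathbb E}\xi_j|^3\le8\big(\mathbb E\xi_j^6\cdot\mathbb Ee^{2\lambda\xi_j}\big)^{1/2}\le Ce^{\lambda^2}.$$

By Berry–Esseen, the $\tilde{\mathbb P}$-probability that $\lambda S_N$ lies in a given unit interval is at most $C(1+\lambda)e^{5\lambda^2/2}/(\lambda\sqrt N)$. To conclude, insert this bound in

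$$\mathbb P(\lambda S_N\ge x)\le e^{\lambda^2N/2}\sum_{l\ge0}e^{-x-l}\,\tilde{\mathbb P}\big(\lambda S_N-x\in[l,l+1)\big).\qquad\square$$

**Proof of Lemma 5.** Write $I=(s,t]$, $d=t-s\le2s$, $\rho=\lfloor d/h^2\rfloor$ and $\lambda=h/\sqrt{dt/s}$. Then $h^2/(3d)\le\lambda^2\le h^2/d$. By symmetry it suffices to treat the event $Z_J\ge H$.

Let $J=(s',t']\in B(I,h)$ have length $d'$. Then

$$Z_J=\frac{U_J}{\sqrt{d'(1+d'/s')}},\qquad U_J=S_{t'}-\frac{t'}{s'}S_{s'}.$$

Since $d'\ge d(1-2/h^2)$ and $s'\le s(1+2/h^2)$, the denominator is at least $(1-3/h^2)\sqrt{dt/s}$. Hence $Z_J\ge H$ implies

$$\lambda U_J\ge x:=h^2-3+\tfrac23h(H-h).$$

Let $V=S_{t-\rho}-S_{s+\rho}$, a sum of $N\in[7d/9,d]$ terms. We have

$$U_J=V+(S_{t'}-S_{t-\rho})+(S_{s+\rho}-S_{s-\rho})-\frac{t'}{s'}(S_{s'}-S_{s-\rho})-\frac{d'}{s'}S_{s-\rho}.$$

Put $M_u=\max_{0\le l\le2\rho}|S_{u-\rho+l}-S_{u-\rho}|$. Since $t'/s'\le3$, we get $U_J\le V+R$ for every $J\in B(I,h)$, where

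$$R=M_t+4M_s+\frac{d+2\rho}{s-\rho}(-S_{s-\rho})_+ .$$

The three terms of $R$ and the variable $V$ are independent. If $\rho\ge1$, Ville's inequality gives $\mathbb P(M_u\ge y)\le2e^{-y^2/(4\rho)}$. Since $\lambda^2\rho\le1$, we have $\mathbb Ee^{4\lambda M_u}\le C$ in all cases. Using $e^{y_+}\le1+e^y$ for the last term,

$$\mathbb Ee^{\lambda R}\le C\exp\Big(\frac{\lambda^2(d+2\rho)^2}{2(s-\rho)}\Big)\le C\exp\Big(\frac{\lambda^2d^2}{2s}\Big).$$

The second step uses $(d+2\rho)^2/(s-\rho)\le(1+C/h^2)d^2/s$ and $\lambda^2d^2/s\le h^2$.

Now apply Lemma 14 to $V$, conditionally on $R$. Since $\lambda\sqrt N\ge h/2$ and $\lambda^2(N+d^2/s)\le h^2$,

$$\mathbb P\big(\lambda(V+R)\ge x\big)\le Ch^{-1}e^{3h^2/d}e^{h^2/2-x}.$$

This is the claimed bound. □

## Appendix B. The false alarm budget of an arbitrary strategy

In this appendix the noise is Gaussian, $\delta,\beta\le1/2$, and $T$ is δ-uniformly-good.

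Let $\mathbb P_\kappa$ be the law with no change and $\mu\sim N(0,1/\kappa)$. Letting κ → 0 plays the role of the classical reduction by invariance (compare Pollak and Siegmund, 1991). We have $\mathbb P_\kappa(T<\infty)\le\delta$, and the joint law of the $Z_I$ does not depend on κ. Define

$$g_h(x)=\min\{1,e^{h(x-h)}\}=\int_0^\infty e^{-y}\,\mathbb I\{h(x-h)\ge-y\}\,dy. \tag{6}$$

**Lemma 15 (Cost of one window).** *If $T$ has height $h$ on $I$, then*

$$\liminf_{\kappa\to0}\mathbb E_\kappa\big[\mathbb I\{T\in I\}\,g_h(Z_I)\big]\ge\bar\Phi(h)/2.$$

**Proof.** Write $I=(s,t]$ and $\Delta=(h+z_\beta)/\sqrt{n_I}$. Put $M_u=(Y_1+\dots+Y_u)/(u+\kappa)$.

Under $\mathbb P_\kappa$, for $u\le u'$, we have $\operatorname{Cov}(M_u,M_{u'})=1/\kappa-1/(u+\kappa)$. Hence $M$ has independent Gaussian increments, and $M_u-M_s$ has variance $v_u=1/(s+\kappa)-1/(u+\kappa)$ for $u>s$.

An upward change of size Δ after time $s$ adds $\Delta(s+\kappa)v_u$ to $M_u$. Its likelihood ratio at time $t$ is therefore

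$$L=e^{mZ-m^2/2},\qquad Z=\frac{M_t-M_s}{\sqrt{v_t}},\qquad m=\Delta(s+\kappa)\sqrt{v_t}.$$

Here $Z$ is standard normal and independent of $\{T>s\}$. Put $h'=m-z_\beta$, so that $0<h'\le m$ for small κ. Averaging Definition 2 over μ gives

$$\mathbb E_\kappa[\mathbb I\{T\in I\}L]\ge(1-\beta)\mathbb P_\kappa(T>s)=\mathbb E_\kappa[\mathbb I\{T>s,\ Z>h'\}L].$$

Thus $\Psi=\mathbb I\{T\in I\}-\mathbb I\{T>s,\ Z>h'\}$ satisfies $\mathbb E_\kappa[\Psi e^{m(Z-h')}]\ge0$.

Both Ψ and $g_{h'}(Z)-e^{m(Z-h')}$ are nonnegative when $Z\le h'$ and nonpositive when $Z>h'$. Their product is nonnegative, so $\mathbb E_\kappa[\Psi g_{h'}(Z)]\ge0$. That is,

$$\mathbb E_\kappa[\mathbb I\{T\in I\}g_{h'}(Z)]\ge\mathbb P_\kappa(T>s)\,\bar\Phi(h')\ge\bar\Phi(h')/2.$$

As κ → 0 we have $h'\to h$. Also $M_u-\mu_{1:u}=-\kappa\mu_{1:u}/(u+\kappa)$ has $L^2$ norm $O(\sqrt\kappa)$, so $\mathbb E_\kappa|Z-Z_I|\to0$. Finally, $g$ is Lipschitz in both arguments for heights near $h$, and the lemma follows. □

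**Proof of Proposition 11.**

*i) Construction of $\mathcal N$.* Go through $\mathcal F$ in nondecreasing order of height. Keep a window unless it lies in $B(I,h_I)$ for a window $I$ already kept. This gives (a).

Distinct windows of $\mathcal N$ satisfy $\|I-J\|>\min(d_I/h_I^2,d_J/h_J^2)$. Regard windows as points of the plane, and cut a square of side $R$ into squares of side at most $a/H^2$. This shows that

$$\#\{J\in\mathcal N\text{ in the square}:\ d_J\ge a,\ h_J\le H\}\le(1+RH^2/a)^2. \tag{7}$$

*ii) Reduction to pairs.* Put $K=\sum_{I\in\mathcal N}p(h_I)$ and $A_I(y)=\{h_I(Z_I-h_I)\ge-y\}$. We show below that, for $y\ge0$,

$$\sum_{I,J\in\mathcal N:\ I\cap J\ne\emptyset}P_{IJ}\le Ce^{3y/2}K,\qquad P_{IJ}:=\mathbb P\big(A_I(y)\cap A_J(y)\big). \tag{8}$$

Let $N(y)$ count the windows $I\in\mathcal N$ for which $T\in I$ and $A_I(y)$ holds. It vanishes when $T=\infty$. Any two windows that it counts intersect, so its second moment is at most the left side of (8). Cauchy–Schwarz gives

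$$\mathbb E_\kappa N(y)\le Ce^{3y/4}\sqrt{\delta K}.$$

Integrate against $e^{-y}dy$, and use (6), Lemma 15 and the bound $\bar\Phi(h)\ge c\,p(h)$ for $h\ge3$. We obtain $cK\le C\sqrt{\delta K}$, which is (b).

*iii) Correlations.* Since $\operatorname{Cov}(S_s/s,S_t/t)=1/\max(s,t)$, the correlation of $Z_I$ and $Z_J$ is

$$r=\frac{v(I\cap J)}{\sqrt{v(I)v(J)}},$$

where $v$ now denotes the measure $dx/x^2$. For intersecting $I,J\in\mathcal W$,

$$r\le3\sqrt{d_I/d_J},\qquad1-r^2\ge\frac{\|I-J\|}{9\max(d_I,d_J)}. \tag{9}$$

The first bound follows from $r^2\le v(I)/v(J)$, $s_J<t_I$ and $t_J<9s_I$. For the second, note that $1-r^2$ is at least both $v(I\setminus J)/v(I)$ and $v(J\setminus I)/v(J)$. The density of $v$ varies by a factor at most 9 on a window of $\mathcal W$, and one of the two set differences has length at least $\|I-J\|$.

We also need the following bound. For $X\sim N(0,V)$ and any real $x$,

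$$\mathbb P(X\ge x)\le e^{V/2-x}/\sqrt{2\pi V}. \tag{10}$$

It follows by using $-u^2/(2V)\le V/2-u$ in the Gaussian density.

*iv) Pairs of comparable length.* Suppose that $1/576\le d_I/d_J\le576$, and put $Q=h_I^2+h_J^2-2rh_Ih_J$. Applying (10) to $X=(h_IZ_I+h_JZ_J)/2$ gives

$$P_{IJ}\le e^{y-Q/8}\sqrt{p(h_I)p(h_J)}\le e^{y-Q/8}\,\frac{p(h_I)+p(h_J)}2.$$

We have $Q\ge(h_I-h_J)^2$ and $Q\ge h_I^2(1-r^2)$. Fix $I$ and $u\ge1$. If $Q\le u^2$, then $h_J\le2uh_I$, and (9) gives $\|I-J\|\le Cu^2d_I/h_I^2$. By (7) there are at most $Cu^8$ such windows $J$. Thus $\sum_Je^{-Q/8}\le C$. By symmetry, these pairs contribute at most $Ce^yK$ to (8).

For the remaining pairs we may assume, again by symmetry, that $d_I<d_J/576$. Then $r<1/8$.

*v) Pairs with $4rh_I\le h_J$.* Applying (10) to $X=h_IZ_I+h_JZ_J/2$ gives

$$P_{IJ}\le p(h_I)\exp\Big(\frac{3y}2-\frac{3h_J^2}8+\frac{rh_Ih_J}2\Big)\le e^{3y/2}\,p(h_I)\,e^{-h_J^2/4}.$$

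Fix $I$ and consider such windows $J$ with $k_J=k$. Since $t_J/t_I\in[1/3,3]$, their lengths lie in $[2^{-k}t_I/6,\ 3\cdot2^{-k}t_I]$. Their endpoints are within $2d_J$ of $t_I$. By (7), at most $CH^4$ of them have $h_J\le H$. Grouping by $H=\lceil h_J\rceil$ and using $h_J\ge f_J$,

$$\sum_Je^{-h_J^2/4}\le C\sum_{k\ge0}\ \sum_{H\ge3\sqrt{\ln(k+3)}}H^4e^{-(H-1)^2/4}\le C\sum_{k\ge0}(k+3)^{-9/8}\le C.$$

These pairs contribute at most $Ce^{3y/2}K$.

*vi) Pairs with $4rh_I>h_J$.* Here $h_J<h_I/2$. Applying (10) to $X=h_IZ_I$ gives

$$P_{IJ}\le e^yp(h_I)\le e^y\,p(h_J)\,e^{-3h_I^2/8}.$$

By (9) and $h_J\ge3$, we have $d_I\ge d_J/(16h_I^2)$. For fixed $J$, these windows $I$ lie in a square of side $3d_J$. By (7), at most $CH^8$ of them have $h_I\le H$. Hence $\sum_Ie^{-3h_I^2/8}\le C$, and these pairs contribute at most $Ce^yK$. This proves (8).

*vii) Inequality (5).* Suppose that $I$ covers $J$ as in (a). Then $d_J\ge d_I/2$, and both $p(h)$ and $h^4p(h)$ decrease on $[3,\infty)$. So the term of $J$ in (5) is at most $4\min\{1,h_I^2/d_I\}^2p(h_I)$. Since $|B(I,h_I)|\le9\max\{1,d_I/h_I^2\}^2$, inequality (5) follows from (b). □

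## Appendix C. Detection

### C.1. The explicit threshold

**Lemma 16 (Detection by one window).** *Let $h$ be a threshold function, $I=(\tau,t]$ and $m=\Delta\sqrt{n_I}$.*

*(a) If $m\ge h(I)+\sqrt{2\ln(1/\beta)}$, then $\mathbb P(T_h>t)\le\beta$ under Assumption 1.*

*(b) If $m\ge h(I)+z_\beta$, then $D_{T_h}(\tau,\Delta)\le d_I$.*

*(c) For each $\beta<1/2$ there is a constant $\gamma_\beta$ such that the conclusion of (a) also holds when $m\ge h(I)+z_\beta+\gamma_\beta/\sqrt{n_I}$.*

**Proof.** By symmetry, take an upward change. Then $Z_I=m+X$, where $X=\sum_ja_j\xi_j$, $\sum_ja_j^2=1$ and $|a_j|\le n_I^{-1/2}$. The event $T_h>t$ implies $X<h(I)-m$. The Chernoff bound gives (a).

For (b), the event $\{T_h>\tau\}$ depends only on the differences among $Y_1,\dots,Y_\tau$. For Gaussian noise these are independent of $Z_I$. Hence $\mathbb P(T_h>t)\le\bar\Phi(z_\beta)\,\mathbb P(T_h>\tau)$.

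For (c), write $u=\gamma_\beta/\sqrt{n_I}$ and $u_0=\sqrt{2\ln(1/\beta)}$. If $u\ge u_0$, use (a). If $\operatorname{Var}X\le\beta z_\beta^2$, use Chebyshev's inequality. Otherwise $\beta z_\beta^2<\operatorname{Var}X\le1$, and Berry–Esseen gives

$$\mathbb P(X\le-z_\beta-u)\le\bar\Phi(z_\beta+u)+\frac{b_\beta}{\sqrt{n_I}}\le\beta-u\,\varphi(z_\beta+u_0)+\frac{b_\beta}{\sqrt{n_I}}.$$

Here φ is the standard normal density and $b_\beta$ depends only on β. Take $\gamma_\beta=b_\beta/\varphi(z_\beta+u_0)$. □

**Proof of Theorem 6.**

*i) False alarms.* We have $9\le h_{ik}^2\le2.1(\ell_{ik}+10)$. By Theorem 4, the thresholds $h_{ik}$ are crossed with probability at most

$$21\,e^{-6}\,(2.1)^{3/2}\,\delta\sum w_{ik}\le0.16\,\delta.$$

For the second term in $h^w$, use a union bound over windows and signs. With $q_t=1/(2(t-1)\sqrt{t+1})$, it gives

$$\sum_{t\ge2}e^{-h_M(t)^2/2}\le\delta\sum_{t\ge2}q_t^{1+1/t}\le\delta\Big(0.156+0.063+0.039+\frac12\int_{3.5}^\infty x^{-3/2}dx\Big)\le0.8\,\delta.$$

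The two bounds sum to less than δ.

*ii) Delay.* Condition (4) says that $\Delta\sqrt{n_{(\tau,\tau+d]}}\ge H$. Apply Lemma 16(a) or (b).

*iii) Comparison.* Put $q=2\ln(2(t-1))$. Both values of β in (2) satisfy $2\ln(1/\beta)\le\varepsilon^2h_M^2-q$. In particular ε > 0. By concavity of the square root,

$$H\le\sqrt{h_M^2+q}+\sqrt{\varepsilon^2h_M^2-q}\le(1+\varepsilon)h_M+\frac q{2h_M}-\frac q{2\varepsilon h_M}\le(1+\varepsilon)h_M.\qquad\square$$

### C.2. Matching an arbitrary strategy

**Proof of Theorem 9.** We raise the heights of $T$ to reduce the false alarm probability. To compensate, we offer each raised threshold on slightly longer windows. The gain from the first step will outweigh the cost of the second.

*i) The threshold.* For $J\in\mathcal W$, let $h_J$ be the least $h\ge f_J$ such that $T$ has height $h$ on $J$. Discard $J$ if there is no such $h$. The minimum is attained because the probabilities in Definition 2 are continuous in Δ.

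For a constant $\Gamma\ge360$, to be chosen below, put

$$H_J^2=h_J^2\Big(1+\frac\Gamma{d_J}\Big)+\Gamma,\qquad L_J=\Gamma^2\Big(1+\frac{d_J}{h_J^2}\Big).$$

An *extension* of $J$ is a window $(s_J,t']\in\mathcal W$ with $t_J\le t'\le t_J+L_J$. Define

$$h^\star(J')=\min\{H_J:\ J'\text{ is an extension of }J\},\qquad\min\emptyset=\infty.$$

*ii) False alarms.* We must bound the probability that $|Z_{J'}|\ge H_J$ for some $J$ and some extension $J'$ of $J$. By monotone convergence we may restrict $J$ to a finite set $\mathcal F$. Let $\mathcal N$ be given by Proposition 11.

Fix $I\in\mathcal N$, and write $h=h_I$ and $d=d_I$. Every $J$ covered by $I$ has $h_J\ge h$ and $d/2\le d_J\le2d$. Consequently,

$$H_J\ge H:=h\sqrt{1+\Gamma x},\qquad x=\frac1{2d}+\frac1{h^2}\le1.$$

Put $G=\sqrt{1+\Gamma}-1\ge18$. By concavity,

$$h(H-h)\ge Gh^2x=G\Big(1+\frac{h^2}{2d}\Big).$$

All extensions of these windows $J$ have length at least $d/2$ and lie in a square of side $C\Gamma^2(1+d/h^2)$. Since their endpoints are integers, they can be split into at most $C\Gamma^4$ groups of diameter at most $d/(2h^2)$. Each group is contained in $B(I',h)$ for any of its members $I'$. By Lemma 5, the contribution of $I$ is at most

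$$C\Gamma^4p(h)\exp\Big(\frac{6h^2}d-\frac{2G}3\Big(1+\frac{h^2}{2d}\Big)\Big)\le C\Gamma^4e^{-2G/3}p(h).$$

By Proposition 11(b), the false alarm probability is at most $C\Gamma^4e^{-2G/3}\delta$. This is at most δ for all Γ above an absolute constant. We fix such a Γ that also satisfies

$$\Gamma^2/18\ge\Gamma(1+z_\beta)+\gamma_\beta. \tag{11}$$

*iii) Delay.* For a constant $C'_\beta\ge1$ chosen below, put

$$d=\max\big\{D_T(\tau,\Delta),\ \lceil C'_\beta\Delta^{-2}\ln\ln(16+\tau\Delta^2)\rceil\big\},\qquad L=\lfloor\Gamma^2(1+\Delta^{-2})\rfloor.$$

Take $C_\beta=\max(C'_\beta,\Gamma^2+1)$. Then $d+L\le D^\star\le2\tau$, so both $J=(\tau,\tau+d]$ and $J'=(\tau,\tau+d+L]$ belong to $\mathcal W$.

Let $h=\Delta\sqrt{n_J}-z_\beta$. We have $n_J\ge d/3$ and $2^{k_J}\le3\tau/d\le3\tau\Delta^2$. Hence $h\ge f_J$ if $C'_\beta$ is large enough, depending only on β.

Since $D_T(\tau,\Delta)\le d$, the strategy $T$ has height $h$ on $J$. Thus $h_J\le h\le\Delta\sqrt d$. It follows that $L_J\ge L$, so $J'$ is an extension of $J$, and

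$$h^\star(J')\le H':=\sqrt{h^2+\Gamma(1+\Delta^2)}.$$

Put $m=\Delta\sqrt{n_{J'}}$. The function $u\mapsto\tau u/(\tau+u)$ has derivative at least 1/9 on $[0,2\tau]$. Therefore

$$m^2\ge(h+z_\beta)^2+\frac{\Gamma^2}{18}(1+\Delta^2).$$

On the other hand, since $H'+h\ge2$,

$$(H'+z_\beta)^2\le(h+z_\beta)^2+\Gamma(1+z_\beta)(1+\Delta^2).$$

By (11), $m^2-(H'+z_\beta)^2\ge\gamma_\beta(1+\Delta^2)\ge2\gamma_\beta\Delta$. Dividing by $m+H'+z_\beta\le2m$ gives

$$m\ge H'+z_\beta+\gamma_\beta/\sqrt{n_{J'}}.$$

Lemma 16(b) and (c), applied to $J'$, give statements (ii) and (iii). □

### C.3. Attainable delays

**Proof of Corollary 12.** For the upper bound, use the thresholds $h_{ik}$ on the prescribed cells and ∞ elsewhere. Then apply Theorem 4 and Lemma 16(b).

For the lower bound we may assume $\delta\le1/2$. All windows of $\mathcal C_{ik}\cap\mathcal W$ have length at most $6\cdot2^{i-k}$. Moreover, each $s\in[2^i,2^{i+1})$ starts at least $2^{i-k}/3$ of them. For $k=0$, take the lengths in $[s,2s]$. For $k\ge1$, take the integer lengths in $[x/2,x)$, where $x=s/(2^k-1)>2^{i-k}$; there are at least $x/3$ of these.

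Suppose first that $h_{ik}\ge3\sqrt{\ln(k+3)}$ on all prescribed cells. Then each cell contributes at least

$$\frac{2^{2i-k}}3\Big(\frac{h_{ik}^2}{6A2^{i-k}}\Big)^2p(h_{ik})=\frac{2^kh_{ik}^3e^{-h_{ik}^2/2}}{108A^2}$$

to the left side of (5). Applying (5) to finitely many cells at a time gives $K\le CA^2\delta$.

Otherwise, some prescribed cell has $h_{ik}<3\sqrt{\ln(k+3)}$. This cell contains at least $2^k/6$ disjoint windows. Summing Lemma 15 over them gives

$$\delta\ge2^k\,\bar\Phi\big(3\sqrt{\ln(k+3)}\big)/12\ge c.\qquad\square$$

**Proof of Corollary 13.** Constants in this proof may depend on the fixed parameters. For $d=O(a_\tau^2)$ we have $n_{(\tau,\tau+d]}=d-O(1)$, because $a_\tau^4\le\tau$.

*i) Sufficiency.* Use the threshold $a_{2^i}$ on the cells with $i\ge i_0$ and $2^{i-k}\ge a_{2^i}^2/(2\Delta_2^2)$, and ∞ elsewhere. By Theorem 4, the false alarm probability on sub-σ is at most

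$$84\Delta_2^2\sum_{i\ge i_0}2^ia_{2^i}e^{-a_{2^i}^2/2}.$$

By Cauchy condensation, this is at most δ for large $i_0$.

For large τ, let $I=(\tau,\tau+d]$ be the shortest window with $\Delta\sqrt{n_I}\ge a_\tau+z_\beta$. Then $d\le(a_\tau+z_\beta)^2/\Delta^2+O(1)$. Its cell satisfies $2^{i-k}>n_I/2\ge a_\tau^2/(2\Delta_2^2)$, so its threshold is $a_{2^i}\le a_\tau$. Lemma 16(b) gives $D_T(\tau,\Delta)\le d$.

*ii) Necessity.* Suppose that the $O(1)$ term is at most $R\ge0$, and put $h_\tau=a_\tau+R\Delta_2^2/a_\tau$.

For large τ, there are at least $c\,a_\tau^2$ windows $I=(\tau,\tau+d]$ for which $\Delta:=(h_\tau+z_\beta)/\sqrt{n_I}$ lies in $[\Delta_1,\Delta_2]$. All of them have $d\le Ca_\tau^2$, and so belong to $\mathcal W$. Each satisfies

$$d\ge n_I\ge(a_\tau+z_\beta)^2/\Delta^2+R\ge D_T(\tau,\Delta).$$

So $T$ has height $h_\tau$ on these windows. Moreover $h_\tau\ge f_I$ for large τ, since $f_I^2=O(\ln\ln\tau)$.

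Inequality (5) now gives $\sum_\tau a_\tau^2\,p(h_\tau)<\infty$. The ratio $p(h_\tau)/p(a_\tau)$ is bounded away from zero, so $\sum_\tau a_\tau e^{-a_\tau^2/2}<\infty$. □
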